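\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{rules}{Rule}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathrm{F}}
\newcommand{\Al}{\mathrm{G}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\Acc}{\mathrm{Acc}}

\title{Exact Disturbance Rejection Margins for Nested Signal Temporal
Logic Specifications with Semialgebraic Predicates:
A Recursive Game Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier-based controllers can enforce nested signal temporal logic (STL)
specifications without knowing a bound on the disturbance. Their
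guarantees, however, are only sufficient: when a design fails, another
controller may still succeed. This paper gives a necessary and sufficient
test for enforcement with a positive margin. It covers bounded-time
formulas with rational time bounds and continuous semialgebraic predicates,
all data being algebraic. The system is control-affine with unconstrained
input. Its state splits into a part that the input steers, directly or
through Lie brackets, and an unactuated part whose drift grows at most
linearly, uniformly in the steered part. In this setting, the supremal
robustness margin that causal controllers can guarantee against all bounded
disturbances is independent of the drift, is algebraic or infinite, and is
computed exactly by recursively solved games. Every smaller margin is
achieved by a hybrid barrier-based state feedback that knows neither the
drift nor the disturbance bound and also tolerates additive H\"older noise.
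We further prove that a single time-varying barrier of the usual closed
form cannot give such a result, and that no algorithm computes the margin
in elementary time.
\end{abstract}

\section{INTRODUCTION}
Signal temporal logic (STL)~\cite{Maler} expresses tasks that combine
regions of the state space with deadlines, and its quantitative
semantics~\cite{Donze} measures the margin by which a trajectory completes
them. Nesting the temporal operators describes recurrence and reaction,
which are common in robotic missions. Reactive STL synthesis has been
studied by optimization in discrete time, with a known set of
disturbances~\cite{Raman}.

In continuous time, control barrier functions (CBFs) turn an STL task into
the invariance of a time-varying set~\cite{Lindemann}. Nested formulas are
treated through reachable sets in~\cite{Yu} and through parameterized
barriers in~\cite{Marchesini}. Reference~\cite{Rousseas} obtains necessary
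and sufficient conditions for a trajectory to satisfy a nested formula, in
terms of the value functions of a known model without disturbances.

Two recent lines of work dispense with the disturbance bound.
Spatiotemporal tubes handle general formulas for unknown fully actuated
systems, provided that a suitable tube is found~\cite{Das}. Closest to this
paper, Peng, Yan, Ze, Wang and Pan~\cite{Peng} assemble an explicit CBF
along the tree of a nested formula without disjunction, and enforce it for
$\dot x=f(x)+g(x)u+d$ by a quadratic program (QP). Their main result
\cite[Thm.~2]{Peng} asserts satisfaction for every bounded $d$. It
presupposes that the QP stays solvable and that a differentiator error
stays bounded, and the safe set can become empty even for easy tasks
(Remark~\ref{re:compare}).

These results do not determine which tasks can be enforced. Finite
abstractions are complete up to a robustness gap when the disturbance set
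is known~\cite{Liu}. However, an unknown bound is not the limit of large
known bounds (Section~\ref{sec:known}). On the logical side, synthesis over
continuous time is decidable for finitely variable Boolean signals, for
metric specifications on bounded intervals with definable
controllers~\cite{JORW} and for non-metric specifications with arbitrary
causal controllers~\cite{RF}. Those problems involve no continuous state or
dynamics.

This paper replaces the sufficient condition of~\cite{Peng} by an exact
one. The results require an unconstrained input, a splitting of the state
into steered and unactuated parts, a growth bound on the unactuated drift,
and semialgebraic data (Assumptions~\ref{as:g}--\ref{as:h}). The
contributions are the following.
\begin{itemize}
\item For every bounded-time formula with rational time bounds, with
arbitrary nesting and negation, we compute the supremal margin $V(\phi)$
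that causal controllers can guarantee against all bounded disturbances,
unmatched ones included. There is no approximation gap, and $V(\phi)>0$ is
decidable although the drift is nonlinear and unknown.
\item For every $r<V(\phi)$, we construct a state feedback with margin $r$.
Existence of solutions, boundedness of the input and absence of Zeno
behavior are proved, and they persist under additive H\"older noise.
\item We show that one time-varying CBF of the kind used in~\cite{Peng}
cannot be complete for this class of formulas, and that computing $V(\phi)$
takes non-elementary time.
\end{itemize}

Several tools are borrowed. Stacking unit time intervals into one word
comes from~\cite{ORW,JORW}. A game in which the environment interrupts the
controller's plan, and loses if it does so infinitely often in finite time,
appears in~\cite{RF}. Following connected components of fibers is the idea
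behind Reeb spaces~\cite{Reeb}. Our feedback uses a reference model, as
in~\cite{Peng}, and a gain that diverges at a boundary, as in funnel
control~\cite{IRS}. The main new step is an exact reduction of the control
problem to a game on words.

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} develops the
game and the controller. Section~\ref{sec:4} gives analytical examples and
the lower bound, and Section~\ref{sec:5} concludes.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm. For a finite set $A$,
$2^A$ is its power set, $A^j$ is the set of $j$-tuples ($A^0$ is a
singleton), and $A^+$ is the set of nonempty words. In a deterministic
finite automaton (DFA), $a\cdot w$ is the state reached from $a$ by
reading $w$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}\label{sec:2}
This section fixes the logic, the system and the class of controllers, and
then states the objective.

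\subsection{Signal Temporal Logic}
A predicate $\mu$ is true at $x$ if $h_\mu(x)\ge0$. An inequality such as
$z\ge1$ denotes the predicate with function $z-1$. Formulas are generated
by
\[
\phi::=\top\mid\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid
\phi_1\Un_{[a,b]}\phi_2
\]
with rational $0\le a\le b$. The formula $\phi_1\Un_{[a,b]}\phi_2$ holds at
$t$ if, for some $t'\in[t+a,t+b]$, $\phi_2$ holds at $t'$ and $\phi_1$
holds on $[t,t']$. As usual, $\Ev_{[a,b]}\phi=\top\Un_{[a,b]}\phi$ and
$\Al_{[a,b]}\phi=\neg\Ev_{[a,b]}\neg\phi$. After rescaling time, all
endpoints are integers. We fix an integer $T\ge1$ that is at least the
horizon of $\phi$, i.e., the largest sum of upper endpoints along a branch
of $\phi$.

The robustness of a continuous signal $x$ is defined by
$\rho^\top=+\infty$, $\rho^\mu(t)=h_\mu(x(t))$,
$\rho^{\neg\phi}=-\rho^\phi$,
$\rho^{\phi_1\wedge\phi_2}=\min\{\rho^{\phi_1},\rho^{\phi_2}\}$ and
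\[
\rho^{\phi_1\Un_{[a,b]}\phi_2}(t)=\max_{t'\in[t+a,t+b]}
\min\Big\{\rho^{\phi_2}(t'),\min_{[t,t']}\rho^{\phi_1}\Big\}.
\]
By induction these functions are continuous, so all extrema are attained.
We write $\rho^\phi(x)$ for the value at $t=0$. If it is positive, then
$(x,0)\models\phi$.

Using $\bot$, $\vee$ and the dual of $\Un$, we push all negations to the
predicates, and regard $\neg\mu$ as a new predicate with function $-h_\mu$.
This preserves $\rho^\phi$. Let $\mathcal P$ be the resulting set of
predicates and $\Sigma=2^{\mathcal P}$. A \emph{label signal}
$\Lambda:[0,T]\to\Sigma$ is evaluated by declaring $\mu$ true at $t$ when
$\mu\in\Lambda(t)$. Since no negation remains, enlarging labels preserves
$\Lambda\models\phi$. With $\lambda_r(x)=\{\mu:h_\mu(x)>r\}$, structural
induction gives, for continuous $x$,
\begin{equation}\label{eq:label}
\rho^\phi(x)>r\iff\lambda_r\circ x\models\phi .
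\end{equation}

\subsection{System Model and Admissible Controllers}
The system is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d,\qquad x(0)=x_0,
\end{equation}
with $u\in\R^m$ and locally Lipschitz $f,g$. The state is written
$x=(y,z)\in\R^k\times\R^{n-k}$, where $0\le k<n$, and must remain in
$X=\R^k\times Z$. The choice $Z=\R^{n-k}$ is allowed. Subscripts $y$ and
$z$ denote the corresponding rows of $f$ and $g$.

Let $\mathcal D$ be the set of all bounded maps $d:[0,T]\times X\to\R^n$
that are measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$.
No common bound is imposed. Dependence on $x$ asks nothing more of a
locally Lipschitz feedback than bounded signals do, since $d(t,x(t))$ is a
bounded signal along any solution.

\begin{definition}[Admissible controller]\label{def:K}
An admissible controller $K$ assigns to each $d\in\mathcal D$ an integrable
input for which the solution $x_{K,d}$ of \eqref{eq:sys} exists on $[0,T]$
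and stays in $X$. It is causal: if $d(s,\cdot)=d'(s,\cdot)$ for almost all
$s\le t$, the two inputs agree almost everywhere on $[0,t]$.
\end{definition}

Such a controller may have unlimited memory, know $f$, and measure $d$
without delay. The \emph{disturbance rejection margin} of $\phi$ is
\begin{equation}\label{eq:V}
V(\phi)=\sup_K\ \inf_{d\in\mathcal D}\ \rho^\phi(x_{K,d}).
\end{equation}

\subsection{Problem Statement}
We pursue two objectives:
\begin{itemize}
\item compute $V(\phi)$ exactly;
\item for each $r<V(\phi)$, guarantee $\rho^\phi(x)>r$ by a feedback that
measures only $x$ and uses no information on $f$ or $d$.
\end{itemize}
The following assumptions are in force throughout.

\begin{assumption}\label{as:g}
$g_y=0$. Moreover, either $g_z$ has full row rank on $X$, or $g$ is smooth
and its columns and their iterated Lie brackets span $\{0\}\times\R^{n-k}$
at every point of $X$.
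\end{assumption}

\begin{assumption}\label{as:f}
$\|f_y(y,z)\|\le c_f(1+\|y\|)$ on $X$ for some unknown constant $c_f$.
\end{assumption}

\begin{assumption}\label{as:h}
$Z$ is open, connected and semialgebraic, and every $h_\mu$ is continuous
and semialgebraic. These data and $x_0=(y_0,z_0)\in X$ are given with real
algebraic coefficients.
\end{assumption}

The case $k=0$, where Assumption~\ref{as:f} is void, contains all fully
actuated and all smooth bracket-generating systems. The robot model
of~\cite{Peng}, without input limits, is one of them. For $k>0$, the
variable $y$ can describe uncontrolled agents. Linear systems with a
nonzero input matrix are covered, in suitable coordinates, when $Z$ is
bounded. The predicates need not be concave or differentiable.

We use three classical results.

\begin{lemma}[\cite{Hardt,BPR,vdD}]\label{lem:tame}
Let $A_1,\dots,A_p\subseteq A$ and $B$ be semialgebraic sets and let
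$\pi:A\to B$ be a coordinate projection.
\begin{itemize}
\item[i)] $B$ has a finite semialgebraic partition such that, over each
part $B'$, there is a semialgebraic homeomorphism
$B'\times M\to\pi^{-1}(B')$ that commutes with the projections to $B'$ and
maps products $B'\times M_i$ onto the sets $A_i\cap\pi^{-1}(B')$.
\item[ii)] $A$ is semialgebraically homeomorphic to a union of open
simplices of a finite simplicial complex, each $A_i$ corresponding to a
union of open simplices.
\item[iii)] $A$ has finitely many connected components. They are
semialgebraic and path connected.
\end{itemize}
The same holds for sets definable in any o-minimal expansion of the real
field, with definable in place of semialgebraic.
\end{lemma}

For semialgebraic data with algebraic coefficients, these objects are
computable. Connected components are computed in~\cite{BPR}. The objects in
i) and ii) exist over the field of real algebraic numbers, so they can be
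found by enumerating candidates and testing each with Tarski's decision
procedure.

\begin{lemma}[Chow--Rashevskii, see \cite{AS}]\label{lem:chow}
Under Assumption~\ref{as:g}, any two points of a connected, relatively open
subset of $\{y\}\times Z$ are joined inside that subset by a solution of
$\xi'=g(\xi)v(s)$, $s\in[0,1]$, with $v$ piecewise Lipschitz.
\end{lemma}

In the full-rank case one simply takes a polygonal path and
$v=g_z^T(g_zg_z^T)^{-1}\xi_z'$.

\begin{lemma}[B\"uchi--Elgot--Trakhtenbrot, see \cite{Thomas}]
\label{lem:bet}
From a first-order sentence about the order and the letters of a finite
word, one can compute a DFA accepting exactly its models.
\end{lemma}

\section{MAIN RESULTS}\label{sec:3}
We first construct finitely many games, solve them recursively, and show
that any successful controller yields a winning strategy. We then turn a
winning strategy into a state feedback.

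\subsection{Recursive Design of Safe Sets and Switching Strategies}

\textbf{\emph{Step 1.}} \textbf{Safe Sets}: We treat the margin $r$ as an
additional coordinate. For $S\in\Sigma$, define the open set
\[
O_S=\{(r,x)\in\R\times X:\ h_\mu(x)>r\ \text{for all }\mu\in S\}.
\]
Apply Lemma~\ref{lem:tame} i) to $(r,y,z)\mapsto(r,y)$ and the sets $O_S$.
This gives a partition $\mathcal B$ of $\R\times\R^k$. Apply it again to
$(r,y)\mapsto r$, with the parts of $\mathcal B$ and the line
$\R\times\{y_0\}$ as the subsets. The boundary points of the resulting
parts of $\R$, together with the numbers $h_\mu(x_0)$, are the
\emph{critical levels}. They are finitely many algebraic numbers. The
components of their complement are the \emph{regular intervals}.

Fix a regular interval $I$ and triangulate the fiber of the second
trivialization by Lemma~\ref{lem:tame} ii). We obtain a semialgebraic
homeomorphism $\Theta:I\times M\to I\times\R^k$ that preserves $r$, where
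$M$ is a union of open simplices. A \emph{stratum} is the image of the
product of $I$ with one of these simplices. Each stratum is connected and
lies in one part of $\mathcal B$, and $I\times\{y_0\}$ is a stratum. Write
$\sigma\le\tau$ if the simplex of $\sigma$ is a face of that of $\tau$,
equality allowed, and put $\st\sigma=\bigcup_{\tau\ge\sigma}\tau$. The
closure $\bar\tau$ of $\tau$ in $I\times\R^k$ is
$\bigcup_{\sigma\le\tau}\sigma$. We need two properties.
\begin{itemize}
\item[P1)] Every point of $\sigma$ has arbitrarily small open neighborhoods
$N\subseteq\st\sigma$ such that $N\cap\tau$ is nonempty and connected for
every $\tau\ge\sigma$.
\item[P2)] If $\sigma,\sigma'\le\tau$, every point of $\sigma$ is joined to
a point of $\sigma'$ by a Lipschitz path in $\bar\tau$ along which $r$ is
constant.
\end{itemize}
For P1), use the product of a short interval with a small ball in $M$; the
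ball meets each open simplex in a convex set. For P2), move in $M$ along
segments to the barycenter of the simplex of $\tau$ and then to that of
$\sigma'$. The image under $\Theta(r,\cdot)$ is continuous and
semialgebraic. Its coordinates are therefore piecewise monotone, so it has
finite length and a Lipschitz parameterization.

\begin{definition}[Node]
A node is a triple $q=(\sigma_q,S_q,C_q)$, where $\sigma_q$ is a stratum,
$S_q\in\Sigma$, and $C_q$ is a connected component of
$O_{S_q}\cap(\sigma_q\times Z)$. The finite set of nodes is denoted by $Q$.
\end{definition}

In the first trivialization, $C_q$ is the product of $\sigma_q$ with a
connected set. This gives a third property.
\begin{itemize}
\item[P3)] The fiber of $C_q$ over each point of $\sigma_q$ is nonempty and
connected. If $\sigma_q=\sigma_{q'}$ and $C_q$ meets $C_{q'}$, they meet in
every fiber over $\sigma_q$.
\end{itemize}
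The initial node $q_{\rm in}$ has the stratum $I\times\{y_0\}$, the label
$\lambda_r(x_0)$, which is the same for all $r\in I$, and the component
containing $I\times\{x_0\}$.

A disturbance can push $y$ out of a lower-dimensional stratum at once. The
next result extends each $C_q$ to an open set.

\begin{proposition}\label{pro:sheet}
Let $q=(\sigma,S,C)$ be a node. For each $\tau\ge\sigma$, exactly one
component $C_\tau$ of $O_S\cap(\tau\times Z)$ has a closure that meets $C$.
The set $O(q)=\bigcup_{\tau\ge\sigma}C_\tau$ is open and contains $C$.
\end{proposition}
\begin{proof}
Call $N\times B\subseteq O_S$ a box at $p\in C$ if it contains $p$, $N$ is
as in P1), and $B$ is an open ball. The set $(N\cap\tau)\times B$ is
nonempty and connected, so the box meets exactly one component of
$O_S\cap(\tau\times Z)$. Boxes can be arbitrarily small, so this is the
unique component $C_\tau(p)$ having $p$ in its closure. If $p'\in C$ lies
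in the box, then $C_\tau(p')$ meets the box and equals $C_\tau(p)$. As $C$
is connected, $C_\tau(p)$ does not depend on $p$. This proves the first
claim and shows that $O(q)$ contains a neighborhood of $C$.

Now let $\sigma\le\tau\le\tau'$, and apply the construction to the node
$q'=(\tau,S,C_\tau)$. A box at a point of $C$ contains a point of $C_\tau$,
so it meets $(C_\tau)_{\tau'}$. Hence $(C_\tau)_{\tau'}=C_{\tau'}$ and
$O(q')\subseteq O(q)$. Thus $O(q)$ contains a neighborhood of every
$C_\tau$.
\end{proof}

The \emph{safe set} of $q$ at level $r\in I$ is
$O_r(q)=\{x:(r,x)\in O(q)\}$. On it, $S_q\subseteq\lambda_r(x)$. Two nodes
$q,q'$ are \emph{$\tau$-adjacent} if $\sigma_q,\sigma_{q'}\le\tau$ and
$O(q)\cap O(q')$ meets $\tau\times Z$. The nodes and these relations are
computable.

\textbf{\emph{Step 2.}} \textbf{The Game}: A \emph{record} is a word
$w=\alpha_1\cdots\alpha_\ell\in(\Sigma^j)^+$, and a \emph{timing} of it is
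a sequence $0=\theta_0<\dots<\theta_\ell=1$. A timed record encodes a label
signal on $[0,j)$: for $0\le j'<j$, its value on
$[j'+\theta_{i-1},j'+\theta_i)$ is entry $j'+1$ of $\alpha_i$. For $j=T$,
we extend the signal to $t\ge T$ by its last value. The following is an
instance of the stacking argument of~\cite{ORW}, proved here for our
conventions.

\begin{proposition}\label{pro:reg}
Whether the signal encoded by $w\in(\Sigma^T)^+$ satisfies $\phi$ does not
depend on the timing. The set $L_\phi$ of satisfying records is accepted by
a computable DFA.
\end{proposition}
\begin{proof}
Number the sets $\{\theta_{i-1}\}$ and $(\theta_{i-1},\theta_i)$ in
increasing order by $c=1,\dots,2\ell$. These numbers are the positions of
the word obtained by doubling each letter of $w$. Let cell $(j,c)$ be the
translate of the $c$-th set by the integer $j\ge0$, and order the cells
lexicographically.

We claim that each subformula $\psi$ has a constant truth value on cell
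$(j,c)$, given by a first-order formula $\Phi_{\psi,j}(c)$ on the doubled
word. This is clear for predicates and Boolean connectives. If $t$ lies in
cell $(j,c)$, the cells meeting $[t+a,t+b]$ are exactly those from
$(j+a,c)$ to $(j+b,c)$. If $t'\ge t$ lies in $(j',c')$, the cells meeting
$[t,t']$ are exactly those from $(j,c)$ to $(j',c')$. The conditions for
$\Un_{[a,b]}$ and its dual thus involve finitely many integer indices and
first-order quantification over positions, which proves the claim. Apply
Lemma~\ref{lem:bet} to $\Phi_{\phi,0}(1)$ and let the automaton read each
letter twice.
\end{proof}

\begin{definition}[Game $\mathcal G_I$]\label{def:game}
The game has stages $j=0,\dots,T-1$. Stage $j$ begins with a current node,
an old record in $(\Sigma^j)^+$, a pointer on its first letter, and an
empty new record. Stage $0$ begins with $q_{\rm in}$ and the one-letter
record. A round with current node $q_0$ and pointed letter $\alpha$ has
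three moves.
\begin{itemize}
\item[i)] The environment chooses strata $\tau\ge\sigma_{q_0}$ and
$\sigma'\le\tau$.
\item[ii)] The controller chooses a \emph{chain} $q_0,q_1,\dots,q_p$,
$p\ge1$, in which consecutive nodes are $\tau$-adjacent and
$\sigma_{q_p}=\sigma'$. The letters
$(\alpha,S_{q_0}),\dots,(\alpha,S_{q_p})$ are appended to the new record,
and $q_p$ becomes the current node.
\item[iii)] The environment keeps the pointer in place or advances it by
one letter.
\end{itemize}
The stage ends when the pointer passes the last letter, and the new record
then replaces the old one. The controller wins if the play is infinite or
the final record lies in $L_\phi$.
\end{definition}

A chain always exists: take $q_1=(\sigma',\emptyset,\sigma'\times Z)$.

The game has no clock. To relate it to signals, we define a \emph{schedule}
of a play. It gives the appended letters consecutive nonempty intervals
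$[t,t')$, starting at time $0$, subject to one constraint. A round of stage
$j$ with the pointer on letter $i$ has the \emph{deadline} $j+\theta_i$,
where $\theta$ is the timing of the old record. The round must end at its
deadline if the pointer advances, and earlier otherwise. The intervals of
stage $j$, shifted by $-j$, form the timing of the new record. The copies
of $\alpha$ subdivide the interval of $\alpha$, so the signal encoded in
earlier stages is unchanged. Hence:
\begin{itemize}
\item[P4)] The final record of a scheduled finite play encodes the signal
that equals $S_q$ on the interval given to each appended letter
$(\alpha,S_q)$.
\end{itemize}

\textbf{\emph{Step 3.}} \textbf{Backward Recursion}: Records can be
arbitrarily long, so we represent the winning ones by automata. For
$j=T,\dots,0$, we build a DFA over $\Sigma^j$ with state set $A_j$ and
initial state $a_j$, and a set $\Acc_j\subseteq A_j\times Q$. For $j=T$,
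take the DFA of Proposition~\ref{pro:reg}, and let $\Acc_T$ consist of the
pairs whose state is accepting.

Let $j<T$, $\alpha\in\Sigma^j$ and $E\subseteq A_{j+1}\times Q$. Define
$\Pre_\alpha(E)$ as the largest set $E'\subseteq A_{j+1}\times Q$ such
that, for every $(a,q_0)\in E'$ and every move i), some chain satisfies
\begin{equation}\label{eq:pre}
\big(a\cdot(\alpha,S_{q_0})\cdots(\alpha,S_{q_p}),\ q_p\big)\in E\cap E'.
\end{equation}
It is computed by starting from $A_{j+1}\times Q$ and repeatedly deleting
the pairs that fail this test. Each test is a reachability question in a
finite graph. Let $A_j$ be the set of all maps from $2^{A_{j+1}\times Q}$
to itself, let $a_j$ be the identity, and set
\begin{equation}\label{eq:rec}
\begin{aligned}
H\cdot\alpha&=H\circ\Pre_\alpha,\\
\Acc_j&=\{(H,q):(a_{j+1},q)\in H(\Acc_{j+1})\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{pro:solve}
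The controller wins from the start of stage $j$ with record $w$ and node
$q$ if and only if $(a_j\cdot w,q)\in\Acc_j$. Hence one can decide whether
it wins $\mathcal G_I$ and, if so, compute a winning strategy.
\end{proposition}
\begin{proof}
We use downward induction, the case $j=T$ being the winning condition. Let
$w=\alpha_1\cdots\alpha_\ell$, $E_{\ell+1}=\Acc_{j+1}$ and
$E_i=\Pre_{\alpha_i}(E_{i+1})$. By \eqref{eq:rec}, the stated condition
means $(a_{j+1},q)\in E_1$. During the stage, consider the pair formed by
the state $a_{j+1}\cdot w'$, where $w'$ is the new record, and the current
node.

If $(a_{j+1},q)\in E_1$, the chains in \eqref{eq:pre} keep this pair in
$E_i$ whenever a round starts with the pointer on letter $i$. The stage is
then infinite or ends in $\Acc_{j+1}$, and the controller wins in both
cases.

Conversely, fix a winning strategy. Let $R_i$ be the set of pairs that
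occur in its plays at the start of a round of this stage with the pointer
on letter $i$. Let $R_{\ell+1}$ be the set of those that occur at the end
of the stage. The induction hypothesis gives
$R_{\ell+1}\subseteq E_{\ell+1}$. The chain is chosen before move iii), so
from $R_i$ it leads into $R_i\cap R_{i+1}$. By maximality,
$R_{i+1}\subseteq E_{i+1}$ implies $R_i\subseteq E_i$. Thus
$(a_{j+1},q)\in R_1\subseteq E_1$.
\end{proof}

The first main theorem states that passing to the game loses nothing.

\begin{theorem}\label{the:1}
Let Assumptions~\ref{as:g}--\ref{as:h} hold and let $I$ be a regular
interval. If $V(\phi)>r$ for some $r\in I$, then the controller wins
$\mathcal G_I$.
\end{theorem}
\begin{proof}
Choose $r'>r$ and an admissible $K$ with $\rho^\phi(x_{K,d})>r'$ for all
$d\in\mathcal D$. For a Lipschitz path $\bar y:[0,T]\to\R^k$ with
$\bar y(0)=y_0$, put
\[
d(t,y,z)=\big(\dot{\bar y}(t)-f_y(\bar y(t),z),\ 0\big).
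\]
Assumption~\ref{as:f} gives $d\in\mathcal D$. Since $g_y=0$, the solution
satisfies $\dot y-\dot{\bar y}=f_y(y,z)-f_y(\bar y,z)$, so $y=\bar y$ by
Gr\"onwall's inequality. Thus $K$ answers every such $\bar y$ with a
continuous signal $x=(\bar y,z)$ in $X$ with $\rho^\phi(x)>r'$. By
causality, $x$ on $[0,t]$ depends only on $\bar y$ on $[0,t]$.

Define the open sets
\[
\Omega(q)=\{x\in O_r(q):h_\mu(x)<r'\ \text{for all }\mu\notin S_q\}.
\]
On $\Omega(q)$ we have $\lambda_{r'}(x)\subseteq S_q$. For a point
$x\in X$, let $q[x]$ be the node whose label is $\lambda_r(x)$ and whose
component contains $(r,x)$. Then $x\in\Omega(q[x])$, because $r<r'$.

The strategy simulates $K$. It maintains a time $t$, a Lipschitz path
$\bar y$ on $[0,t]$ and a schedule of the play up to $t$, such that
\begin{equation}\label{eq:inv}
x(t)\in\Omega(q_0),\qquad(r,\bar y(t))\in\sigma_{q_0}
\end{equation}
for the current node $q_0$. This holds at $t=0$, as $q_{\rm in}=q[x_0]$.

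Suppose the environment chooses $\tau,\sigma'$, and let $\bar t>t$ be the
deadline. By P2), extend $\bar y$ to $[t,\bar t]$ so that $(r,\bar y)$
stays in $\bar\tau$ and rests at a point of $\sigma'$ during the second
half of this interval. This determines $x$ on $[t,\bar t]$. The compact set
$x([t,\bar t])$ is covered by the sets $\Omega(q)$ with $\sigma_q\le\tau$.
Hence, for a sufficiently fine partition $t=t_0<\dots<t_{p+1}=\bar t$ with
$p\ge1$, there are such nodes with
\[
x([t_i,t_{i+1}])\subseteq\Omega(q_i),\qquad i=0,\dots,p,
\]
where $q_0$ is the current node and $q_p=q[x(\bar t)]$. In particular,
$\sigma_{q_p}=\sigma'$. The open set $O(q_{i-1})\cap O(q_i)$ contains
$(r,x(t_i))\in\bar\tau\times Z$, so it meets $\tau\times Z$. Therefore
$q_0,\dots,q_p$ is a chain, and the controller plays it.

If the pointer advances, put $t^+=\bar t$. Otherwise choose
$t^+\in(t_p,\bar t)$ in the second half of $[t,\bar t]$, and discard
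$\bar y$ after $t^+$. Give letter $i<p$ the interval $[t_i,t_{i+1})$ and
letter $p$ the interval $[t_p,t^+)$. This extends the schedule, and
\eqref{eq:inv} holds at $t^+$ for $q_p$.

Infinite plays are won by definition. In a finite play, $\bar y$ has
finitely many Lipschitz pieces and is therefore Lipschitz on $[0,T]$. By
causality, the answer $x$ of $K$ to this path agrees with all retained
pieces of the simulation. By P4), the final record encodes a signal
$\Lambda$ with $\Lambda(t)\supseteq\lambda_{r'}(x(t))$ on $[0,T]$. Now
\eqref{eq:label} and monotonicity give $\Lambda\models\phi$, so the record
lies in $L_\phi$.
\end{proof}

\subsection{Disturbance Rejection Control Using a Barrier-Driven Clock}
In the game, the controller completes a whole chain before the environment
moves again. A feedback has to reproduce this without knowing how fast the
disturbance acts. We do so by following a nominal path with a clock that
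accelerates as the disturbance accumulates. The argument covers the more
general model
\begin{equation}\label{eq:noise}
x(t)=x_0+\int_0^t\big(f(x)+g(x)u+d\big)\,\mathrm dt'+W(t),
\end{equation}
where $W(0)=0$ and $W$ is H\"older continuous, with unknown positive
exponent and unknown constant. System \eqref{eq:sys} is the case $W=0$.

Let $t_0<\bar t\le T$. Let $\xi:[0,\bar s]\to X$ solve $\xi'=g(\xi)v(s)$,
with $\xi(0)=x(t_0)$ and $v$ piecewise Lipschitz. Let $\epsilon>0$ be such
that the closed $\epsilon$-neighborhood $\mathcal N$ of the image of $\xi$
lies in $X$. With $L$ a Lipschitz constant of $g$ on $\mathcal N$, put
$\beta=\frac\epsilon2\exp(-L\int_0^{\bar s}\|v\|\,\mathrm ds)$. The
reference model, barrier, clock and input are
\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\hat x}&=g(x)u, & b&=1-\|x-\hat x\|/\beta,\\
\dot s&=\frac{\bar s}{\bar t-t_0}\exp(1/b),\quad & u&=v(s)\,\dot s,
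\end{aligned}
\end{equation}
with $\hat x(t_0)=x(t_0)$ and $s(t_0)=0$.

\begin{proposition}\label{pro:clock}
For every $d\in\mathcal D$ and every H\"older $W$, the closed loop
\eqref{eq:noise}--\eqref{eq:law} has a unique solution until $s$ reaches
$\bar s$, which happens before $\bar t$. Up to that time, $u$ is bounded
and $\|x-\xi(s)\|\le\epsilon/2$.
\end{proposition}
\begin{proof}
In the variables $(x-W,\hat x,s)$, the closed loop is a Carath\'eodory
equation. Between the breakpoints of $v$, it is locally Lipschitz where
$b>0$ and $x\in X$, and $s$ is strictly increasing. So there is a unique
solution on a maximal interval $[t_0,t^*)$ on which $b>0$, $s<\bar s$ and
$\|e\|<\epsilon$, where $e=x-\xi(s)$. Since $\exp(1/b)>2$, we have
$t^*<\bar t$. On this interval,
\[
e(t)=x(t)-\hat x(t)+\int_{t_0}^t\big(g(x)-g(\xi(s))\big)v(s)\dot s\,
\mathrm dt'.
\]
As $\|x-\hat x\|<\beta$, Gr\"onwall's inequality yields
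$\|e\|\le\beta\exp(L\int_0^{\bar s}\|v\|\,\mathrm ds)=\epsilon/2$, whatever
the speed of the clock.

Thus $x$ stays in the compact set $\mathcal N$, where $f+d$ is bounded.
Consequently
\[
x(t)-\hat x(t)=\int_{t_0}^t(f+d)\,\mathrm dt'+W(t)-W(t_0)
\]
is H\"older with some exponent $\nu>0$, and so is $b$. If $b(t)\to0$ as
$t\to t^*$, then $b(t)\le c(t^*-t)^\nu$ for some $c>0$. This gives
$\int_{t_0}^{t^*}\exp(1/b)\,\mathrm dt=\infty$, contradicting $s<\bar s$.
So $b$ is bounded away from zero, $u$ is bounded, and the solution extends
to $t^*$. Maximality forces $s(t^*)=\bar s$.
\end{proof}

Now fix $r\in I$ and a winning strategy for $\mathcal G_I$. To each node we
attach the barrier function
\[
h_q(x)=\min\Big\{\operatorname{dist}\big(x,\R^n\setminus O_r(q)\big),\
\frac1{1+\|x\|}\Big\}.
\]
It is $1$-Lipschitz, positive exactly on $O_r(q)$, and its positive
superlevel sets are compact. Put
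\[
\gamma_\sigma(y)=\min_{q:\,\sigma_q=\sigma}\ \max_z\ h_q(y,z),\qquad
\gamma(y)=\max_\sigma\gamma_\sigma(y).
\]
These functions are $1$-Lipschitz. By Proposition~\ref{pro:sheet} and P3),
$\gamma_\sigma(y)>0$ if and only if $(r,y)\in\st\sigma$. Hence $\gamma>0$
on $\R^k$.

The feedback plays one round at a time. Suppose a round starts at $t_0$
with $x(t_0)\in O_r(q_0)$ and deadline $\bar t$. Write $y^0=y(t_0)$ and
$\gamma^0=\gamma(y^0)$. All choices below are fixed functions of the data
available at $t_0$.

\begin{rules}[Query]\label{rul:1}
Let $\tau$ be the stratum containing $(r,y^0)$, and let $\sigma'$ maximize
$\gamma_\sigma(y^0)$. Submit them to the strategy as move i), and obtain a
chain $q_0,\dots,q_p$.
\end{rules}

\begin{rules}[Move]\label{rul:2}
Choose $x^\star\in\{y^0\}\times Z$ with $h_{q_p}(x^\star)\ge\gamma^0$.
Choose a solution $\xi:[0,p+1]\to\{y^0\}\times Z$ of $\xi'=g(\xi)v$, with
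$v$ piecewise Lipschitz, that leads from $x(t_0)$ to $x^\star$ and
satisfies $\xi([i,i+1])\subseteq O_r(q_i)$ for all $i$. Apply
\eqref{eq:law} until $s=\bar s=p+1$, with
\[
\epsilon=\tfrac12\min\Big\{\gamma^0,\
\min_i\min_{s\in[i,i+1]}h_{q_i}(\xi(s))\Big\}.
\]
\end{rules}

\begin{rules}[Wait]\label{rul:3}
Apply $u=0$ until $t=\bar t$ or $\|x-x^\star\|=\gamma^0/2$. Advance the
pointer if $t=\bar t$, and keep it otherwise. Give letter $i$ the times at
which $s\in[i,i+1)$, and give the last letter the waiting time as well.
\end{rules}

\begin{theorem}\label{the:2}
Consider system \eqref{eq:sys} with unconstrained input and a bounded-time
STL formula $\phi$ with rational time bounds. Under
Assumptions~\ref{as:g}--\ref{as:h}, the following hold.
\begin{itemize}
\item[i)] With $\sup\emptyset=-\infty$,
\begin{equation}\label{eq:main}
V(\phi)=\sup\bigcup\{I:\text{the controller wins }\mathcal G_I\}.
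\end{equation}
Thus $V(\phi)$ is a critical level or $\pm\infty$, and an algorithm
computes it exactly from $\phi$, $k$, $Z$ and $x_0$. It is the same for all
$f$ and $g$ that satisfy the assumptions.
\item[ii)] Let $r<V(\phi)$, and increase $r$ slightly if it is critical.
Then Rules~\ref{rul:1}--\ref{rul:3} define a state feedback that uses no
information on $f$, $d$ or $W$. For every $d\in\mathcal D$ and every
H\"older $W$, the closed loop \eqref{eq:noise} has a unique solution on
$[0,T]$. It stays in $X$, has finitely many rounds and a bounded input, and
satisfies $\rho^\phi(x)>r$.
\end{itemize}
In particular, it is decidable whether some admissible controller enforces
$\phi$ with a uniform positive margin. Whenever one does, this feedback,
with $0<r<V(\phi)$, does too.
\end{theorem}
\begin{proof}
We first prove the conclusions of ii) for any $r\in I$ such that the
controller wins $\mathcal G_I$.

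\emph{The rules can be applied.} Suppose $x(t_0)\in O_r(q_0)$, as is the
case at time $0$. Then $(r,y^0)\in\st\sigma_{q_0}$, so
$\tau\ge\sigma_{q_0}$. Also $\gamma_{\sigma'}(y^0)>0$, so $\sigma'\le\tau$.
Hence Rule~\ref{rul:1} submits a legal move. The point $x^\star$ exists
because $\sigma_{q_p}=\sigma'$ and $\gamma_{\sigma'}(y^0)=\gamma^0$. By
Proposition~\ref{pro:sheet} and P3) applied over $\tau$, the sets
$O_r(q_i)\cap(\{y^0\}\times Z)$ are connected and relatively open, and
consecutive ones meet. Applying Lemma~\ref{lem:chow} in each of them
gives $\xi$. Since $h_{q_i}\ge2\epsilon$ on $\xi([i,i+1])$, we have
$\mathcal N\subseteq X$.

By Proposition~\ref{pro:clock}, the move ends before $\bar t$, and
$h_{q_i}(x)\ge2\epsilon-\epsilon/2>0$ while $s\in[i,i+1]$. At its end,
$\|x-x^\star\|\le\gamma^0/4$. During the wait,
$h_{q_p}(x)\ge\gamma^0/2$. So the solution exists throughout the round, the
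next round starts in $O_r(q_p)$, and Rule~\ref{rul:3} defines a schedule.

\emph{There are finitely many rounds.} Fix $d$ and $W$. Since $g_y=0$,
Assumption~\ref{as:f} and Gr\"onwall's inequality bound $\|y\|$ by one
constant over all rounds. Hence $\gamma^0\ge\underline\gamma$ in every
round, for some $\underline\gamma>0$. All waits therefore take place in the
compact set $\bigcup_q\{h_q\ge\underline\gamma/2\}\subseteq X$, on which
$f+d$ is bounded. A wait that ends before its deadline moves $x$ by at
least $\underline\gamma/4$ with $u=0$. Since $W$ is uniformly continuous,
the durations of such waits have a positive lower bound. So the pointer is
kept only finitely often. It also advances only finitely often in each
stage. The play is thus finite and ends at time $T$, and $u$ is bounded by
Proposition~\ref{pro:clock}.

\emph{The margin is achieved.} The play is finite and follows a winning
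strategy, so its final record lies in $L_\phi$. By P4), this record encodes
a signal $\Lambda\models\phi$ with $\Lambda(t)\subseteq\lambda_r(x(t))$ on
$[0,T]$. Monotonicity and \eqref{eq:label} give $\rho^\phi(x)>r$.

\emph{Conclusion.} For $W=0$, the feedback is an admissible controller, its
causality following from uniqueness of solutions. Hence $V(\phi)\ge r$ for
every $r$ in an interval whose game is won, which is one inequality in
\eqref{eq:main}. By Theorem~\ref{the:1}, every noncritical $r<V(\phi)$ lies
in such an interval. There are only finitely many critical levels, so this
gives the other inequality and also ii). Finally, the games do not involve
$f$ or $g$, and Proposition~\ref{pro:solve} decides each of them.
\end{proof}

\begin{remark}\label{re:compare}
Take $\dot x=u+d$ on $\R$, $x_0=0$ and
$\phi=\Ev_{[0,1]}(x\ge1)\wedge\Ev_{[0,1]}(x\le-1)$. The CBF of~\cite{Peng}
is at most $\min\{x-1+\xi_1(t),\,-x-1+\xi_2(t)\}$ for $t<1$, where both
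offsets $\xi_i$ tend to zero as $t\to1$. It can be made positive at $t=0$,
but its safe set is empty shortly before $t=1$ for all parameters. So
\cite[Thm.~2]{Peng} has to be read with a feasibility hypothesis. Here
$V(\phi)=+\infty$, since an admissible controller can cancel $d$ and visit
$\pm R$ for any $R$, and Theorem~\ref{the:2} applies for every $r$. On the
other hand, \cite{Peng} does not impose
Assumptions~\ref{as:g}--\ref{as:h}, and its design is far cheaper when it
is feasible.
\end{remark}

\begin{remark}
Brownian paths are almost surely H\"older, so part ii) holds almost surely
under additive white noise of any constant intensity. The bound on $u$
depends on $d$ and $W$. The theorem does not say whether the supremum in
\eqref{eq:V} is attained, or whether $\phi$ can be enforced when
$V(\phi)=0$. Assumption~\ref{as:f} excludes the use of an unbounded $z$ as
a virtual input for $y$, as in a double integrator with unconstrained
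velocity.
\end{remark}

\section{EXAMPLES AND LOWER BOUND}\label{sec:4}
All constructions in this section use $Z=\R$ and the planar system
\begin{equation}\label{eq:plane}
\dot y=d_1,\qquad\dot z=u+d_2 .
\end{equation}
An admissible controller can cancel $d_2$, so it can make $z$ follow any of
the causally chosen Lipschitz paths below.

\subsection{Unknown Bounds Differ from Large Known Bounds}\label{sec:known}
Let $x_0=0$ and $\phi=\Ev_{[1,1]}(|z|\le1)\wedge(\psi_+\vee\psi_-)$, where
\begin{align*}
\psi_\pm={}&\Ev_{[0,1]}(\pm z\ge2)\wedge\Al_{[0,1]}(\pm z\ge-1)\\
&\wedge\Ev_{[1,1]}(\pm y\ge-1).
\end{align*}
Suppose a bound $\|d\|\le D$ with $D\ge1$ is known. Hold $z=0$ until time
$1-1/(2D)$, pick a sign with $\pm y\ge0$, and move $z$ to $\pm3$ and back
to $0$ by time $1$. This gives margin $1/2$ for every $D$.

Nevertheless $V(\phi)\le0$. A controller with positive robustness for $d=0$
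reaches $\pm z>2$ at some time $t'<1$, which rules out $\psi_\mp$. A
bounded disturbance that vanishes until $t'$ and then drives $\pm y$ to
$-2$ at time $1$ rules out $\psi_\pm$ as well.

\subsection{One Time-Varying CBF Is Not Enough}
For semialgebraic predicates, the CBFs of~\cite{Peng} are built from
semialgebraic functions, $\exp$ and $\ln$. Their safe sets are therefore
definable in the real exponential field, which is o-minimal~\cite{Wilkie}.

\begin{proposition}
For \eqref{eq:plane} with $x_0=0$, let
\[
\phi=\Al_{[0,1]}\bigwedge_\pm
\big((\pm y\le2)\vee\Ev_{[2,2]}(\pm z\ge1)\big).
\]
Then $V(\phi)\ge1/2$. However, no set $\mathcal C\subseteq[0,3]\times\R^2$
definable in an o-minimal expansion of the real field has both of the
following properties: every continuous signal from $x_0$ with graph in
$\mathcal C$ satisfies $\phi$; and some admissible controller keeps the
graphs of all its trajectories in $\mathcal C$.
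\end{proposition}
\begin{proof}
Setting $z=0$ on $[0,2]$ and $z(t)=y(t-2)$ afterwards gives margin $1/2$,
since $\max\{2\mp y,\pm y-1\}\ge1/2$.

Suppose $\mathcal C$ exists. For $i\ge1$, let $t_i=1-2^{-i}$, and choose a
Lipschitz path $y_i$ with $y_i(0)=0$, $y_i(t_i)=3$ and $y_i(t_j)=-3$ for
$j\ne i$. Let $x_i=(y_i,z_i)$ be the trajectory for $d=(\dot y_i,0)$. These
trajectories satisfy $\phi$, so $z_j(t_i+2)\le-1$ for $j\ne i$.

By Lemma~\ref{lem:tame}, over some nondegenerate interval
$[a,b]\subset(1,2)$ the set $\mathcal C$ is a product $[a,b]\times M$,
where $M$ has finitely many path components. Two trajectories $x_i,x_j$
with $i\ne j$ use the same component. Hence a continuous signal on $[a,b]$
with graph in $\mathcal C$ joins $x_i(a)$ to $x_j(b)$. Following $x_i$,
then this signal, then $x_j$ stays in $\mathcal C$. Yet it gives
$y(t_i)=3$ and $z(t_i+2)\le-1$, which violates $\phi$.
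\end{proof}

\subsection{The Cost of Completeness}
The recursion \eqref{eq:rec} adds exponentials at every stage. We show that
no algorithm runs in elementary time, i.e., within a tower of exponentials
of fixed height. A similar phenomenon is known for alternating timed
automata over bounded time~\cite{ATA}.

\begin{theorem}\label{the:3}
For \eqref{eq:plane} with $x_0=(0,-2)$ and a fixed finite set of affine
predicates, no algorithm with elementary running time distinguishes the
formulas with $V(\phi)\ge1/4$ from those with $V(\phi)\le0$.
\end{theorem}
\begin{proof}
Satisfiability of first-order sentences with order over nonempty finite
binary words is not decidable in elementary time~\cite{Stockmeyer}.
Quantify existentially over the set of positions carrying a $1$, and
replace positions by singletons, which are definable from inclusion. The
question becomes whether a sentence $Q_1X_1\cdots Q_NX_N\,\Psi$ holds in
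some nonempty finite linear order. Here the $Q_i$ are set quantifiers, and
$\Psi$ is a Boolean combination of the atoms ``$X_i\not\subseteq X_j$'' and
``some element of $X_i$ is at most some element of $X_j$''.

Put $\mathrm N_j=\Ev_{[j,j]}$, $\mathit{on}=(z\ge0)$,
$\mathit{tick}=(z\ge1)$ and $P_i=\mathrm N_{2i+1}\mathit{on}$. Obtain
$\hat\Psi$ from $\Psi$ by replacing the two kinds of atoms by
\begin{gather*}
\Ev_{[0,1]}(\mathit{tick}\wedge P_i\wedge\neg P_j),\\
\Ev_{[0,1]}\big(\mathit{tick}\wedge P_i\wedge
\Ev_{[0,1]}(\mathit{tick}\wedge P_j)\big),
\end{gather*}
respectively. Let $\phi$ be the conjunction of $\hat\Psi$,
$\Ev_{[0,1]}\mathit{tick}$, $\Al_{[1,2]}\neg\mathit{on}$ and
\begin{align}
&\Al_{[0,1]}\big(\mathit{on}\to
\mathrm N_{2i+1}(z\ge1\vee z\le-1)\big),&&i\le N,\label{eq:stable}\\
&\Al_{[0,1]}\big(\mathit{tick}\to\mathit{on}\,\Un_{[0,1]}\chi_i\big),
&&Q_i=\forall,\label{eq:copy}
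\end{align}
where
\[
\chi_i=\big(P_i\wedge\mathrm N_{2i}(y\ge-1)\big)\vee
\big(\neg P_i\wedge\mathrm N_{2i}(y\le1)\big).
\]

Suppose the sentence holds in the order $\{1,\dots,\ell\}$. Choose disjoint
nondegenerate closed intervals $J_1<\dots<J_\ell$ in $(0,1)$. On $[0,2]$,
let $z=-2$ except for a triangular pulse with peak $2$ on each $J_l$. Let
$c_l$ be the time on its falling edge at which $z=1/2$. At time $2i+1$, the
controller fixes $X_i$. It takes $X_i=\{l:y(2i+c_l)\ge0\}$ if
$Q_i=\forall$, and a witness for the sentence given the earlier sets
otherwise. It then holds $z=2$ on $2i+1+J_l$ for $l\in X_i$ and $z=-2$
there for $l\notin X_i$, with $z=-2$ at integer times and linear
interpolation in between.

The robustness of $\mathit{tick}$ is $1$ at the peaks and $-3$ on $[0,2]$
outside the $J_l$. That of $P_i$ on $J_l$ is $2$ or $-2$, according to
whether $l\in X_i$. So true atoms have robustness at least $1$ and false
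ones at most $-2$. All conjuncts other than \eqref{eq:copy} thus have
robustness at least $1$. In \eqref{eq:copy}, at a time $t$ with
$z(t)\le3/4$, the formula $\neg\mathit{tick}$ has robustness at least
$1/4$. At any other time, $t\in J_l$ and $t\le c_l$ for some $l$, and the
witness $c_l$ gives robustness at least $1/2$. Hence $V(\phi)\ge1/4$.

Conversely, suppose $V(\phi)>0$, and let $K$ enforce $\phi$. Use
disturbances $(\dot y,0)$ with $y=0$ on $[0,2]$. Consider the components of
$\{t\in[0,1]:z(t)\ge0\}$ that contain a tick. There is at least one, and
they are disjoint closed intervals in $(0,1)$, because $z(0),z(1)<0$. By
uniform continuity there are finitely many, say $J_1<\dots<J_\ell$. By
\eqref{eq:stable} and continuity, $P_i$ is constant on each $J_l$, and so
defines a set $X_i\subseteq\{1,\dots,\ell\}$.

If $Q_i=\forall$, the disturbance can propose any set by making $y=2$ on
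$2i+J_l$ for its members $l$ and $y=-2$ there for the others. Let $y=0$
outside these slots $[2i,2i+1]$. At a tick in $J_l$, the witness of
\eqref{eq:copy} lies in $J_l$, which forces $X_i$ to be the proposed set.
If $Q_i=\exists$, causality makes $X_i$ depend only on earlier proposals.
Finally, $\hat\Psi$ holds exactly when $\Psi(X_1,\dots,X_N)$ does. So the
sentence holds in $\{1,\dots,\ell\}$. The reduction takes elementary time,
which proves the theorem.
\end{proof}

\section{CONCLUSION}\label{sec:5}
Under Assumptions~\ref{as:g}--\ref{as:h} and with unconstrained input, we
have determined exactly which bounded-time STL specifications with rational
time bounds can be enforced with a uniform positive margin when the
disturbance bound is unknown. The supremal margin is computed from finitely
many games on the connected components of the predicate regions. Every
smaller margin is achieved by a feedback that moves between these
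components with a barrier-driven clock. The examples show that a single
closed-form time-varying CBF is insufficient in general and that the
worst-case cost is non-elementary. Input distributions with singular
orbits, unbounded virtual inputs and tractable fragments remain open.

\end{document}
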